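# A SHORT CONVERGENCE PROOF FOR A PROJECTION METHOD FOR NONLINEAR INVERSE PROBLEMS WITH AN ACTIVE SPARSITY CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Han, Jia, Song and Wang (2016 *Inverse Problems and Imaging* **10** 689) for a self-adaptive projection method on an $\ell_1$ ball. The operator is assumed to be weak-to-norm continuous with a Lipschitz derivative, and the steps obey the restriction used in the original analysis. One inequality between function values shows that every weak accumulation point is stationary. Dominated convergence then gives convergence of the corresponding subsequence in the $\ell_1$ norm whenever the constraint is active at that point. This includes the case of a nonzero gradient, which the original proof assumes "without loss of generality". A counterexample shows that norm convergence can fail when the constraint is inactive, so the theorem is false if this assumption is left out.

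## 1. Introduction

Let $\Lambda$ be a countable set, $Y$ a real Hilbert space and $F:\ell_2(\Lambda)\to Y$ a Fréchet differentiable operator. Sparse approximate solutions of the equation $F(x)=y$ can be sought through the model

$$
\min_{x\in B_R} D(x),\qquad D(x):=\|F(x)-y\|^2,\qquad B_R:=\{x\in\ell_2(\Lambda)\mid \|x\|_1\le R\}. \tag{1}
$$

For linear $F$, Daubechies, Fornasier and Loris [3] proved norm convergence of a projected steepest descent method for (1). They assume that $\nabla D$ does not vanish at the minimizers [3, Section 5.1]. Bredies and Lorenz [2] gave another analysis of the linear case, which relies on the convexity of $D$.

Teschke and Borries [11] extended the method to nonlinear $F$ by means of the implicit iteration

$$
x^{n+1}=P_R\big(x^n+t_nF'(x^{n+1})^*(y-F(x^n))\big), \tag{2}
$$

where $P_R$ is the projection onto $B_R$. Han, Jia, Song and Wang [5] dispensed with second derivatives and chose $t_n$ by a self-adaptive search with the acceptance test

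$$
t_n\|F(x^{n+1})-F(x^n)\|^2\le(1-\delta)\|x^{n+1}-x^n\|^2. \tag{3}
$$

Their analysis uses three conditions on the operator [5, (8)–(10)], in which $\rightharpoonup$ denotes weak convergence:

- **(A1)** $x^j\rightharpoonup x$ implies $F(x^j)\to F(x)$;
- **(A2)** $x^j\rightharpoonup x$ implies $F'(x^j)^*z\to F'(x)^*z$ for all $z\in Y$;
- **(A3)** $\|F'(x)-F'(w)\|\le L\|x-w\|$ for all $x,w$.

The main result [5, Lemma 3.2 and Theorem 3.3] is that every weak accumulation point $x^*$ of the iterates is stationary for (1) and is the norm limit of a subsequence. Its proof uses two further hypotheses that do not appear in its statement. The first is the step restriction

$$
t_nL\sqrt{D(x^n)}\le 1, \tag{4}
$$

which enters, with strict inequality, through [5, Lemma 2.4]. The second is introduced "without loss of generality" in the proof of [5, Theorem 3.3]. It says that $P_R(h^*)\ne h^*$ for a point $h^*=x^*+\beta F'(x^*)^*(y-F(x^*))$ with $\beta>0$. Since stationarity means $P_R(h^*)=x^*$, this is the condition $\nabla D(x^*)\neq0$.

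We prove the result under these hypotheses, without (A2), and with convergence in $\ell_1$ rather than $\ell_2$. We also show that neither of the two hypotheses can simply be deleted. In particular, the unqualified wording of [5, Theorem 3.3] is false, and what we prove is the theorem with the hypotheses that its proof uses.

The proof in [5] follows [11], to which it refers for part of the argument. It shows that $\|x^{n+1}-x^n\|\to0$ and passes to the limit in the derivatives. It then compares several perturbed projections and estimates the thresholded vectors on a finite set of indices and on its complement. We use instead the single inequality

$$
D(x^{n+1})\le D(w)+\|w-x^n\|^2/t_n,\qquad w\in B_R.
$$

Once it is proved and the steps are bounded below, the iteration and the projection play no further role.

The tools are known. Inequalities of this form appear in Nesterov [8] and Mairal [7, Lemma 2.1], who apply them along a segment to obtain rates for convex problems. In finite dimensions, Razaviyayn, Hong and Luo [9] derive stationarity by passing to the limit in function values. Our last step is Scheffé's argument [10] for the Kadec–Klee property of $\ell_1$, which is familiar in sparse regularization [4, Lemma 2]. That a nonzero gradient forces $\|x^*\|_1=R$ is noted for linear $F$ in [3, Lemma 5.5]. Our contribution is the observation that these tools suffice for (2), together with the counterexample.

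Section 2 fixes notation. Section 3 states the algorithm and contains the whole convergence proof. Section 4 gives the counterexamples, on which the proof does not depend, and Section 5 concludes.

## 2. Preliminaries

We write $\|\cdot\|$ for Hilbert space and operator norms and $e_\lambda$ for the unit vectors of the real space $\ell_2=\ell_2(\Lambda)$. Subscripts on vectors denote coordinates. The set $B_R$ is convex, closed by Fatou's lemma, and of diameter at most $2R$ because $\|x\|\le\|x\|_1$. Hence it is weakly sequentially compact.

The projection $P_R$ is nonexpansive, and $P_R(v)$ is the only point of $B_R$ such that

$$
\langle v-P_R(v),\,w-P_R(v)\rangle\le0\quad\text{for all } w\in B_R. \tag{5}
$$

Integrating (A3) along a segment gives

$$
\|F(w)-F(x)-F'(x)(w-x)\|\le\tfrac L2\|w-x\|^2. \tag{6}
$$

We have $\nabla D(x)=-2F'(x)^*(y-F(x))$. A point $x^*\in B_R$ is *stationary* if

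$$
\langle\nabla D(x^*),\,w-x^*\rangle\ge0\quad\text{for all } w\in B_R. \tag{7}
$$

## 3. The algorithm and its convergence

### 3.1. Algorithm description and properties

The following is [5, Algorithm 3.1], with $t_n$ in place of the quotient $\beta_{n+1}/r$ used there. The stopping test is omitted, since we study the infinite sequence.

> **Algorithm 3.1** (Han, Jia, Song and Wang).
>
> 1. Fix $\delta,\mu,\rho\in(0,1)$, a summable sequence $\tau_n\ge0$, a trial step $\gamma_0>0$ and $x^0\in\ell_2$. Put $n=0$.
> 2. Try $t_n=\gamma_n,\ \mu\gamma_n,\ \mu^2\gamma_n,\dots$ until a point $x^{n+1}$ satisfying (2) and (3) is obtained.
> 3. If (3) also holds with $\rho$ in place of $1-\delta$, put $\gamma_{n+1}=(1+\tau_{n+1})t_n$. If not, put $\gamma_{n+1}=t_n$.
> 4. Increase $n$ by one and return to Step 2.

The restriction (4) may be assumed for the accepted steps, or enforced by adding it to the test in Step 2. The proofs cover both cases.

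**Lemma 3.1.** *Assume (A3) and (4). Then there is $\underline t>0$ such that $t_n\ge\underline t$ for all $n$, and*

$$
D(x^{n+1})\le D(w)+\frac{\|w-x^n\|^2}{t_n}\quad\text{for all } w\in B_R. \tag{8}
$$

*Proof.* By (A3), $F'$ and $F$ are bounded on a ball of $\ell_2$ containing $B_R$ and $x^0$. So there is $\eta>0$, independent of $n$, such that for every trial step at most $\eta$ the right side of (2) is a contraction of $B_R$ in the variable $x^{n+1}$, and (3) and (4) hold. Such a step is accepted. Since $\gamma_{n+1}\ge t_n$, induction gives $t_n\ge\underline t:=\min\{\gamma_0,\mu\eta\}$.

Write $x=x^n$, $x^+=x^{n+1}$, $t=t_n$ and $z=y-F(x)$. Expand $D(v)=\|F(v)-F(x)-z\|^2$ at $v=x^+$ and $v=w$, and discard the term $-\|F(w)-F(x)\|^2$. This gives the first line of

$$
\begin{aligned}
t\big(D(x^+)-D(w)\big)
&\le t\|F(x^+)-F(x)\|^2+2t\langle z,\,F(w)-F(x^+)\rangle\\
&\le \|x^+-x\|^2+2t\langle F'(x^+)^*z,\,w-x^+\rangle+tL\|z\|\,\|w-x^+\|^2\\
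&\le \|x^+-x\|^2+2\langle x^+-x,\,w-x^+\rangle+\|w-x^+\|^2\\
&=\|w-x\|^2 .
\end{aligned}
$$

The second line uses (3) and (6). The third uses (4), and (5) applied to (2). $\square$

### 3.2. Weak convergence

Since $x^n\in B_R$ for $n\ge1$, weak accumulation points exist and belong to $B_R$.

**Lemma 3.2.** *Assume (A1), (A3) and (4). Then every weak accumulation point of $\{x^n\}$ is stationary.*

*Proof.* Let $x^{n_j}\rightharpoonup x^*$. Taking $w=x^n$ in (8) shows that $\{D(x^n)\}_{n\ge1}$ is nonincreasing, and by (A1) its limit is $D(x^*)$. For $w\in B_R$, $0<s\le1$ and $n\ge1$, apply (8) to the point $x^n+s(w-x^n)\in B_R$:

$$
D(x^*)\le D(x^{n+1})\le D\big(x^n+s(w-x^n)\big)+4R^2s^2/\underline t .
$$

Letting $n=n_j\to\infty$ and using (A1), we obtain

$$
D\big(x^*+s(w-x^*)\big)-D(x^*)\ge-4R^2s^2/\underline t .
$$

Divide by $s$ and let $s\to0$ to get (7). $\square$

### 3.3. Strong convergence

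**Theorem 3.3.** *Assume (A1) and (A3), and let $\{x^n\}$ be generated by Algorithm 3.1 with steps satisfying (4). If $x^{n_j}\rightharpoonup x^*$, then $x^*$ is stationary and*

$$
\limsup_{j\to\infty}\|x^{n_j}-x^*\|_1\le R-\|x^*\|_1. \tag{9}
$$

*Thus $x^{n_j}\to x^*$ in $\ell_1$, and hence in $\ell_2$, whenever $\|x^*\|_1=R$. This is always the case if $\nabla D(x^*)\ne0$.*

*Proof.* Stationarity is Lemma 3.2. For each $\lambda$, the number $|x^{n_j}_\lambda-x^*_\lambda|-|x^{n_j}_\lambda|$ has modulus at most $|x^*_\lambda|$ and tends to $-|x^*_\lambda|$. By dominated convergence,

$$
\|x^{n_j}-x^*\|_1\le R+\sum_{\lambda}\big(|x^{n_j}_\lambda-x^*_\lambda|-|x^{n_j}_\lambda|\big)\longrightarrow R-\|x^*\|_1 .
$$

If $\|x^*\|_1<R$, then (7) with $w=x^*\pm(R-\|x^*\|_1)e_\lambda$, $\lambda\in\Lambda$, gives $\nabla D(x^*)=0$. $\square$

**Remark 1.** The argument differs from that of [5] in the following respects.

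- It does not use (A2), the relation $\|x^{n+1}-x^n\|\to0$, or the description of $P_R$ by thresholding. In Lemma 3.2 the comparison point moves with $x^n$, so the quadratic term is $O(s^2)$ even though the convergence is only weak.
- It needs no upper bound on the steps. The $\tau_n$ need not be summable, and $\delta=0$ is allowed.
- It extracts no further subsequence, and it also covers points with $\|x^*\|_1=R$ and $\nabla D(x^*)=0$.

**Remark 2.** The condition $\nabla D(x^*)\ne0$ is automatic if $y\notin F(B_R)$ and $F'(x)$ has dense range for every $x\in B_R$. It is unnecessary if $\Lambda$ is finite, since weak and norm convergence then coincide.

**Remark 3.** In the proof of (8), the restriction (4) serves only to show that

$$
2t\langle z,F(w)-F(x^+)\rangle\le\|w-x\|^2-\|x^+-x\|^2,
$$

that is, that $x^+$ minimizes $w\mapsto\|w-x\|^2-2t\langle z,F(w)\rangle$ on $B_R$. Under (A1) this functional is weakly sequentially lower semicontinuous, so it has a minimizer on $B_R$. By the first-order condition and (5), every minimizer solves (2). Hence Theorem 3.3 does not require (4) at any step for which (2) has a unique solution.

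## 4. Counterexamples

If neither (4) nor uniqueness in (2) is required, stationarity can fail. On the real line take $F(x)=x^2$, $y=2$, $R=2$ and $t_n=1$. The sequence $x^n=(-1)^n$ satisfies (2) and (3). Its accumulation points $\pm1$ are interior and $D'(\pm1)=\mp4$, so they are not stationary.

We now show that norm convergence can fail at any point where the constraint is inactive. The iterates will move ever more slowly along a curve that visits one coordinate direction after another. This idea is taken from Hundal's example for alternating projections [6]; see [1] for a recent related construction. Here we must in addition satisfy (A1)–(A3) and the implicit rule (2).

**Proposition 4.1.** *Let $\Lambda=\{0,1,2,\dots\}$, $Y=\mathbb R$, $y=0$ and $\|x^*\|_1<R$. There are a $C^\infty$ function $F$ satisfying (A1)–(A3), a starting point and admissible parameters for which Algorithm 3.1 generates a sequence with $x^n\rightharpoonup x^*$ and*

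$$
t_nL\sqrt{D(x^n)}=\tfrac12,\qquad \|x^n-x^*\|\ge\tfrac13\,(R-\|x^*\|_1)\qquad\text{for all } n.
$$

*Proof.* We first treat the case $x^*=0$, $R=3$.

*The curve.* Fix a smooth function $\theta:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Put

$$
c(u):=u\,e_0+\sum_{\lambda\ge1}\theta(1/u-\lambda)\,e_\lambda,\qquad 0<u\le1 .
$$

At most two coefficients in the sum are nonzero, and one of them equals $1$. Hence $\|c(u)\|_1\le3$, $\|c(u)\|\ge1$, and $c(u)\rightharpoonup0$ as $u\to0$. The $\ell_1$ norm of each derivative of $c$ grows at most like a power of $1/u$.

Call a smooth function on $(0,\frac12]$, with values in $\mathbb R$ or $\ell_1$, *flat* if it and each of its derivatives are $O(u^m)$ as $u\to0$ for every $m$. Let

$$
b(u):=\frac1{\log(e^{1/u}-1)}=\frac{u}{1+u\log(1-e^{-1/u})},\qquad 0<u\le\tfrac12 .
$$

Then $u<b(u)<1$, and $b(u)-u$ is flat because $\log(1-e^{-1/u})$ is. The function

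$$
q(u):=c(b(u))-c(u)=(b(u)-u)\int_0^1c'\big(u+s(b(u)-u)\big)\,ds
$$

is also flat, since the integral and its derivatives grow at most like powers of $1/u$.

*The operator.* For $0<\varepsilon\le\frac12$, let $p(u):=\theta(u/\varepsilon)q(u)$ on $(0,\varepsilon)$ and $p(u):=0$ elsewhere on $\mathbb R$. Let

$$
a(u):=\int_0^u\langle p'(s),c(s)\rangle\,ds,
$$

where the integrand is read as zero outside $(0,\varepsilon)$. Since $1/\varepsilon\le1/u$ on $(0,\varepsilon)$, the function $p$ is flat with constants independent of $\varepsilon$. Therefore $p:\mathbb R\to\ell_1$ and $a:\mathbb R\to\mathbb R$ are smooth, and they and their first two derivatives tend to zero uniformly as $\varepsilon\to0$.

Put $\sigma(\xi):=\xi\,\theta(\xi/4)$, so that $\sigma(\xi)=\xi$ on $[-2,2]$, and define

$$
F(x):=1-a(x_0)+\sum_{\lambda\ge0}p_\lambda(x_0)\,\sigma(x_\lambda).
$$

The map $x\mapsto(\sigma(x_\lambda))_\lambda$ from $\ell_2$ to $\ell_\infty$ is smooth and bounded, with bounded derivatives. The sum is its pairing with $p(x_0)\in\ell_1$. So $F$ is smooth, and we can fix $\varepsilon$ so small that

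$$
|F-1|\le\tfrac12,\qquad\|F'\|\le\tfrac12,\qquad\|F''\|\le\tfrac12\qquad\text{on }\ell_2 .
$$

In particular (A3) holds with $L=\frac12$. The gradient is

$$
\nabla F(x)=\sum_{\lambda\ge0}p_\lambda(x_0)\sigma'(x_\lambda)\,e_\lambda+\Big(\sum_{\lambda\ge0}p_\lambda'(x_0)\sigma(x_\lambda)-a'(x_0)\Big)e_0. \tag{10}
$$

If $x^j\rightharpoonup x$, then every coordinate converges, so $p(x^j_0)\to p(x_0)$ and $p'(x^j_0)\to p'(x_0)$ in $\ell_1$. Dominated convergence gives $F(x^j)\to F(x)$ and $\|\nabla F(x^j)-\nabla F(x)\|_1\to0$. This proves (A1) and (A2).

*The iterates.* Fix $N\ge e^{2/\varepsilon}$ and put

$$
u_n:=\frac1{\log(n+N)},\qquad x^n:=c(u_n),\qquad t_n:=\frac1{F(x^n)}\in\big[\tfrac23,2\big].
$$

Then $x^n\rightharpoonup0$, $\|x^n\|\ge1$, $u_n\le\varepsilon/2$ and $b(u_{n+1})=u_n$. The coordinates of $x^n$ lie in $[0,1]$. So at $x=x^n$ the bracket in (10) vanishes by the definition of $a$, and $\nabla F(x^n)=p(u_n)=q(u_n)$. It follows that $\nabla F(x^{n+1})=x^n-x^{n+1}$, and

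$$
x^n+t_nF'(x^{n+1})^*(0-F(x^n))=x^n-\nabla F(x^{n+1})=x^{n+1}\in B_3 .
$$

Thus (2) holds. Moreover $t_nL\sqrt{D(x^n)}=\frac12$, so the right side of (2) is a contraction and $x^{n+1}$ is its only fixed point. Since $t_n\le2$ and $\|F'\|\le\frac12$, the tests in Steps 2 and 3 both hold with $\delta=\rho=\frac12$.

By (6), expanded at $x^{n+1}$,

$$
F(x^n)\ge F(x^{n+1})+\tfrac34\|x^n-x^{n+1}\|^2 .
$$

Hence $\{t_n\}$ is nondecreasing in $[\frac23,2]$, and the numbers $\tau_{n+1}:=t_{n+1}/t_n-1$ are nonnegative and summable. With these parameters, $\gamma_0=t_0$ and any $\mu$, Algorithm 3.1 accepts every first trial and generates exactly $\{x^n\}$.

*The general case.* Put $\kappa:=(R-\|x^*\|_1)/3$. Replace $F$ by $\kappa F((\,\cdot-x^*)/\kappa)$, $L$ by $L/\kappa$, and $x^n$ by $x^*+\kappa x^n\in B_R$. With the same steps and parameters, equation (2), both tests and the value of $t_nL\sqrt{D(x^n)}$ are preserved. $\square$

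## 5. Conclusions

Under (A1), (A3) and the step restriction (4), the inequality (8) shows that all weak accumulation points of Algorithm 3.1 are stationary. If the gradient at such a point is nonzero, the point lies on the $\ell_1$ sphere, where weak convergence within $B_R$ implies convergence in $\ell_1$. This recovers the theorem of [5] under fewer hypotheses than its original proof uses. Proposition 4.1 shows that in infinite dimensions, at points with $\|x^*\|_1<R$, conditions (A1)–(A3) and (4) do not guarantee a norm convergent subsequence.
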